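# Noise scaling law and explicit risk bound for transductive classification

Claude

*Autonomous unpublished manuscript*

**Summary.** A transductive learner sees $l+k$ inputs and the labels of $l$ of them, chosen at random, and predicts the other $k$ labels. We ask by how much its error $\nu_\tau$ must exceed the error $\nu^*$ of the best rule in a class of VC dimension $d$, when the labels are arbitrary.

The main result is an asymptotically exact scaling law. It concerns a fixed class satisfying a padding condition, which holds for thresholds, boxes and balls, and for any class with an input on which all rules agree. Let $\nu^*\le L\le1/2$ and $Ll/\ln^2l\to\infty$. Then, whatever the ratio $k/l$, the minimax expected excess error is $(1+o(1))\,2L$ times its value at noise level $1/2$ with $2Ll$ labelled and $2Lk$ unlabelled patterns. For $k=o(l)$ this identifies it with a Rademacher average.

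For every VC class and all $l,k$ we also give a randomized learner such that, with probability at least $1-\delta$,
$$\sqrt{\nu_\tau}\le\sqrt{\nu^*}+9\sqrt{d/l}+3\sqrt{\ln(2/\delta)/\min(l,k)} .$$

## 1 Introduction

Overall Risk Minimization (ORM) [2] bounds the error on a given working set by multiplying a hypergeometric tail by a number of equivalence classes. Decherchi, Gastaldo, Ridella and Zunino [1] turned this bound into a closed formula. Their formula improves when the error is small, but it carries a factor $\ln((l+k)/d)$ and degrades when $l$ and $k$ are unbalanced. This raises the question of the best possible transductive guarantee at a given noise level, for arbitrary $l$ and $k$.

Several parts of the question have been studied. Explicit PAC-Bayesian bounds appear in [3], and localized bounds in [4, 5], where fast excess risk rates rest on a Bernstein condition. Lower bounds for noiseless labels are in [6]. For $k=1$, the worst-case excess error is expressed by a Rademacher average in [7], without dependence on the noise level, and multiplicative oracle inequalities are proved in [8].

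In induction, Devroye and Lugosi [9] obtained a lower bound of order $\sqrt{Ld/l}$ at noise level $L$. They dilute a problem with almost random labels in a mass of trivial patterns. Hanneke, Larsen and Zhivotovskiy [10] showed that empirical risk minimization misses this order, and attained it for all but very small $L$. Mathiasen, Qian and Zhivotovskiy [11] attained it for all $L$, with a large universal constant. Sharp constants in lower bounds are known when the noise is unrestricted [12].

We show that dilution is asymptotically the worst case, with no loss even in the constant. This holds for each class satisfying the padding condition, when $Ll/\ln^2l\to\infty$ (Theorem 3.1). A small part of the labels is enough to set aside a fraction of about $2L$ of the patterns, and to label the others essentially as well as the best rule does.

We then derive an explicit bound for all VC classes, sample sizes and confidence levels (Theorem 3.2). Section 4 gives lower bounds and exact constants, and compares the results with [1]. The following symbols are used throughout:

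- $N=l+k$ is the size of the population, and $w=\min(l,k)\ge1$.
- $F$ is a class of rules with values in $\{0,1\}$ and VC dimension $1\le d<\infty$.
- $\nu$ and $\nu_\tau$ are error frequencies on the training set and on the working set.
- $f^*\in F$ has the least number $\rho$ of errors on the population, and $\nu^*=\rho/N$.
- $m$ is an integer upper bound on $\rho$, and $L=m/N$ is the noise level.
- $1-\delta$ is the confidence level.

## 2 Overall Risk Minimization and minimax transduction

A population is any list of $N$ labelled patterns. Inputs may repeat, also with different labels. The training set is a uniformly random subset of size $l$. A learner sees all inputs and the training labels. It may randomize, and its predictions need not come from a rule of $F$.

The bound of [1] holds for all rules simultaneously. Its main deviation term is
$$\sqrt{\frac{\nu\beta N^3}{2l^2k^2}},\qquad \beta=d\Big(1+\ln\frac Nd\Big)-\ln\delta+2. \tag{1}$$
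The quantity we want to determine is
$$\mathcal E(l,N,m)=\inf_{\text{learners}}\ \sup_{\text{populations with }\rho\le m}\big(E\nu_\tau-\nu^*\big). \tag{2}$$
For each list of inputs this is a finite game, so an optimal learner exists.

Since (2) involves only $E\nu_\tau$, it has an equivalent *ordered form*. The population is put in uniformly random order. The learner sees all inputs and the labels in positions $2,\dots,l+1$, and predicts the label in position 1. Its error probability replaces $E\nu_\tau$. A learner for either form gives one for the other by random reindexing.

The scaling law uses the following condition.

**Condition (P).** *For every finite set of inputs there is a labelled pattern $(x_0,y_0)$, called neutral, such that every dichotomy of the set realized by $F$ is realized by a rule with $f(x_0)=y_0$.*

Thresholds on the line satisfy (P). So does every class of bounded subsets of Euclidean space: take $x_0$ far away and $y_0=0$. Any class satisfies (P) after adjoining an input on which all rules vanish.

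We will use two results of Haussler.

**Theorem 2.1.** *([13]) Let $V\subseteq\{0,1\}^n$ have VC dimension at most $d$.*

*(a) For $0<\varepsilon\le1$, some subset of $V$ of size at most $e(d+1)(2e/\varepsilon)^d$ has a member within Hamming distance $\varepsilon n$ of each element of $V$.*

*(b) Every random vector $v$ with values in $V$ satisfies $\sum_iE\,\mathrm{Var}(v_i\mid v_j,\ j\ne i)\le d$.*

We also use Sauer's lemma and three standard facts on sampling without replacement. A hypergeometric variable has variance at most its mean. Bernstein's inequality holds as for independent sampling [14]. The membership indicators of a random subset of fixed size are negatively associated, so the expected product of nonnegative increasing functions of the individual indicators is at most the product of the expectations [15].

## 3 Bound derivation

We begin with a sequential predictor that may answer "?". Its proof uses the minimax step of defensive forecasting and online multicalibration [16, 17]. Abstention was used to obtain fast rates in [18], and a region of disagreement is treated separately in [10]. Here we need two guarantees at once, the second with a factor close to 2.

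**Lemma 1.** *Let $G$ be a finite set of rules and $0<\eta\le1/4$. Put*
$$\kappa=-\frac{\ln(1-2\sinh\eta)}{\eta},\qquad \Lambda=\frac{\ln(2|G|)}{\eta}.$$
*There is a procedure that, from $x_t$ and the earlier labelled patterns, outputs a distribution $q_t$ on $\{0,1,?\}$ such that, for every finite sequence $(x_t,y_t)$ and every $f\in G$,*
$$\sum_tq_t(1-y_t)\le\sum_t(1-q_t(?))\,1[f(x_t)\ne y_t]+\Lambda, \tag{3}$$
$$\sum_tq_t(?)\le\kappa\sum_t1[f(x_t)\ne y_t]+\Lambda. \tag{4}$$
*Moreover $\kappa\ge2$, and $\kappa\to2$ as $\eta\to0$.*

*Proof.* At the current input $x$, associate with each $f$ two scores of an answer $a$ and a label $y$:
$$A_f=1[a\ne\,?]\big(1[a\ne y]-1[f(x)\ne y]\big),\qquad B_f=1[a=\,?]\big(1-\kappa1[f(x)\ne y]\big).$$
Each of the $2|G|$ scores $C$ has a weight, initially 1. In round $t$ the weight is multiplied by $E_{a\sim q_t}e^{\eta C(a,y_t)}$. We claim that $q_t$ can be chosen so that the total weight does not increase, for either label.

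By the minimax theorem, it suffices to find for each law of $y$ an answer with $E_ye^{\eta C}\le1$ for all scores. Put $p_0=1/(1+e^\eta)$.

If some label has probability at least $1-p_0$, answer that label. Then $B_f=0$. Either $A_f=0$, or
$$E_ye^{\eta A_f}\le(1-p_0)e^{-\eta}+p_0e^\eta=1.$$
Otherwise answer "?". Then $A_f=0$. Every rule errs with probability at least $p_0$, so
$$E_ye^{\eta B_f}\le e^\eta\big(1-p_0(1-e^{-\eta\kappa})\big)=e^\eta(1-2p_0\sinh\eta)=1.$$

This proves the claim, so every weight stays at most $2|G|$. Jensen's inequality gives $\sum_tE_{a\sim q_t}C\le\Lambda$ for every score, and (3) and (4) follow. The statements on $\kappa$ follow from its definition. ∎

We can now prove the main result. Its right-hand side is a problem of noise level $1/2$.

**Theorem 3.1.** *(Scaling law). Let $F$ be a fixed class of finite VC dimension $d\ge1$ satisfying (P). Let $l\to\infty$, with $k\ge1$ arbitrary, $L=m/N\le1/2$ and $Ll/\ln^2l\to\infty$. For any integers $l'<2m$ with $l'=(1+o(1))2Ll$,*
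$$\mathcal E(l,N,m)=(1+o(1))\,2L\;\mathcal E(l',2m,m). \tag{5}$$

*Proof.* Write $\mathcal E=\mathcal E(l,N,m)$, $\mathcal E'=\mathcal E(l',2m,m)$ and $\mu=Ll$. Fix $0<\eta\le1/4$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and $d$, but not on the population. We prove
$$2L\mathcal E'\le\Big(\frac1{1-\eta}+o(1)\Big)\mathcal E+O\Big(\frac1l\Big), \tag{6}$$
$$\mathcal E\le\Big(\frac{\kappa}{2(1-\eta)(1-2\eta)}+o(1)\Big)2L\mathcal E'+O\Big(\frac{\ln l}l\Big). \tag{7}$$
Theorem 4.1(a), proved independently below, gives $\mathcal E'\ge0$ and $\mathcal E\ge\sqrt{L/l}/16$ for large $l$. The additive terms are therefore $o(\mathcal E)$, and (5) follows by letting $\eta\to0$.

We work in the ordered form. Choose a neutral pattern from the unordered inputs of the given population, and take $f^*$ to be correct on it.

To *pad* a list of $n$ patterns to length $n'$, insert $n'-n$ neutral patterns at uniformly random places behind the first. If the list is uniformly ordered, the result is a uniformly ordered population conditioned on its first pattern being an original one. That event has probability $n/n'$, so the conditioning multiplies an error probability by at most $n'/n$.

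A simulated learner may ask for a label that we do not have. We analyse it as if the label were supplied, and add the probability of such a shortage.

*Proof of (6).* We are given a population of size $2m$ with $\rho\le m$, and $l'$ labels. Keep the first $n=\lfloor2(1-\eta)m\rfloor$ patterns, pad them to length $N$, and run the optimal learner for $\mathcal E$.

Condition on the set of kept patterns, and let $r\le m$ be the number of errors of $f^*$ on it. The error probability is at most $(r/N+\mathcal E)N/n$. Since $Er/n=\rho/(2m)$, the excess is at most $N\mathcal E/n$.

The number of original labels requested is hypergeometric, with mean at most $2(1-\eta)\mu$. By Chebyshev's inequality it exceeds $l'$ with probability $O(1/\mu)$. Thus $\mathcal E'\le N\mathcal E/n+O(1/\mu)$, which gives (6).

*Proof of (7), first stage.* We are given a population of size $N$ with $\rho\le m$, and $l$ labels. From its unordered inputs choose a set $G$ of rules by Theorem 2.1(a), with $\varepsilon=1/l$. Then $\Lambda=O(\ln l)$, and some $g\in G$ differs from $f^*$ on at most $N/l$ patterns.

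Call the first $p=\lceil\eta l\rceil$ labelled patterns the *pilot*, and run Lemma 1 on them. Treat each of the other $N-p$ patterns independently, as follows. Draw $t$ uniformly from $\{1,\dots,p\}$. Then draw an answer from the distribution that the procedure would output if this pattern's input came in round $t$. Let $T$ be the set of patterns answered "?", and put $n=|T|$.

If pattern 1 is not in $T$, its answer is our prediction. Given the first $t-1$ pilot patterns, pattern 1 has the same law as the $t$-th pilot pattern. Take expectations in (3) for $g$, divide by $p$, and replace $g$ by $f^*$. This gives
$$P\{1\notin T,\ \text{we err}\}\le P\{1\notin T,\ f^*\text{ errs on }1\}+\frac\Lambda p+\frac1l. \tag{8}$$

*The size of $T$.* Let $a_t=q_t(?)$ in the pilot run, and let $\bar a_t$ be its conditional mean given the earlier pilot patterns. It is an average over $N-t+1$ patterns, which include all patterns outside the pilot. Hence
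$$E[n\mid\text{pilot}]\le\frac Np\sum_t\bar a_t .$$

The number of errors of $g$ on the pilot is hypergeometric, with mean at most $p(L+1/l)$. By (4),
$$E\Big(\sum_ta_t-\kappa pL\Big)_+=O(\sqrt\mu+\Lambda)=o(\mu).$$
Orthogonality of martingale differences gives
$$E\Big(\sum_t(\bar a_t-a_t)\Big)^2\le E\sum_ta_t=O(\mu).$$
Given the pilot, $n$ is a sum of independent indicators, so its variance is at most its mean. Since $N\mu/p=O(m)$ and $m\to\infty$, these estimates imply
$$E(n-\kappa m)_+=o(m). \tag{9}$$

*Second stage.* Put $n'=\max\{n,\lceil\kappa m/(1-2\eta)\rceil\}$, so that $n'\ge2m$. If $1\in T$, list $T$ in the order inherited from the population and pad it to length $n'$. Give the first $2m$ patterns to the optimal learner for $\mathcal E'$, and use its prediction.

Condition on the pilot and on the answers attached to the other patterns. The order of those patterns is still uniform, so $1\in T$ with probability $n/(N-p)$.

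Let $r\le m$ be the number of errors of $f^*$ on $T$. Any $2m$ patterns of the padded list form a population with $\rho\le m$. For a uniform order of the padded list, the learner therefore errs with probability at most $r/n'+\mathcal E'$. In our simulation, given $1\in T$, it errs with probability at most $(r+n'\mathcal E')/n$.

It remains to bound the probability of a shortage. The labelled members of $T$ directly follow pattern 1 in the inherited order. Their number $J$ and the number $J'$ of original labels requested are hypergeometric, with
$$EJ=\frac{(n-1)(l-p)}{N-p-1}\ge(1-\eta-o(1))\frac{(n-1)l}N,$$
$$EJ'=\frac{(n-1)l'}{n'-1}\le(1-2\eta+o(1))\frac{(n-1)l}N.$$
Both variances are $O((n-1)l/N)$. For $n\ge2$, Chebyshev's inequality gives $P\{J'>J\}=O(N/(nl))$. For $n=1$ no original label is requested. After multiplication by $n/(N-p)$, a shortage costs $O(1/l)$.

Since $Er/(N-p)=P\{1\in T,\ f^*\text{ errs on }1\}$, we obtain
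$$P\{1\in T,\ \text{we err}\}\le P\{1\in T,\ f^*\text{ errs on }1\}+\frac{En'}{N-p}\,\mathcal E'+O\Big(\frac1l\Big). \tag{10}$$
By (9), $En'\le\kappa m/(1-2\eta)+o(m)$. Also $N-p\ge(1-\eta)N-1$. Adding (8) and (10) proves (7). ∎

We turn to a bound that needs neither (P) nor a limit. The next lemma is classical apart from its constant. Its proof is related to chaining by mutual information [19].

**Lemma 2.** *If $V\subseteq\{0,1\}^n$ has VC dimension at most $d$ and $\sigma$ is uniform on $\{-1,1\}^n$, then $E\max_{v\in V}\langle\sigma,v\rangle\le\sqrt{3.6\,dn}$.*

*Proof.* Let $v=v(\sigma)$ be a maximizer. Draw independent uniform coordinates $i_1,i_2,\dots$, independently of $\sigma$. Let $\sigma^t$ and $v^t$ be the conditional means of $\sigma$ and $v$ given $(i_s,v_{i_s})_{s\le t}$. Put
$$A_t=\tfrac12E|\sigma^t|^2,\qquad B_t=E|v-v^t|^2 .$$

By Pinsker's inequality and independence of the signs, $A_t$ is at most the mutual information between $\sigma$ and the revealed data. Sauer's lemma then gives $A_t\le d\ln(et/d)$ for $t\ge d$. Apply Theorem 2.1(b) to the coordinates $i_1,\dots,i_{t+1}$. By exchangeability, $B_t\le nd/(t+1)$. Also $B_0\le n/4$.

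We have $\sigma^0=0$ and $v^t\to v$, so
$$E\langle\sigma,v\rangle=\sum_{t\ge0}E\langle\sigma^{t+1}-\sigma^t,\ v^{t+1}-v^t\rangle .$$
Put $t_0=20d$ and $c_t=\min\{1,\sqrt{t_0/(t+1)}\}$. By Cauchy–Schwarz,
$$\big(E\langle\sigma,v\rangle\big)^2\le2\sum_tc_t(A_{t+1}-A_t)\cdot\sum_t\frac{B_t-B_{t+1}}{c_t}.$$
After summation by parts, the first sum is
$$\sum_{t\ge t_0}(c_{t-1}-c_t)A_t\le d\ln(20e)+d\int_{t_0}^\infty\frac{\sqrt{t_0}}{s^{3/2}}\,ds\le6d.$$
The second is
$$B_0+\sum_{t\ge t_0}B_t\Big(\frac1{c_t}-\frac1{c_{t-1}}\Big)\le\frac n4+nd\int_{t_0}^\infty\frac{ds}{2\sqrt{t_0}\,s^{3/2}}=0.3\,n .$$
Multiplying the bounds proves the lemma. ∎

Fix $n$ inputs. For $y\in\{0,1\}^n$, let $\rho(y)$ be the least number of errors of a rule, and let $y^i$ be $y$ with label $i$ flipped. A *table* is a family $q_i(y)\in[0,1]$ with $q_i(y)+q_i(y^i)=1$. It describes a randomized prediction of $y_i$ from the other labels, which errs with probability $q_i(y)$.

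Up to constants, a leave-one-out bound of the following kind underlies [11], where it comes from an isoperimetric inequality with local Rademacher terms. We give a short proof through a hard-core set in the sense of [20].

**Lemma 3.** *For any $n$ inputs there is a table such that, for all $y$,*
$$\sum_iq_i(y)\le\Psi(\rho(y)),\qquad\Psi(\rho)=\rho+\sqrt{29d\rho}+40d .$$

*Proof.* Put $a=\sqrt{28.8\,d}$. Let $S$ contain each index independently with probability $1/2$. Let $f_S$ minimize the number of errors on $S$, with ties broken by a fixed order of the dichotomies. Then $q^0_i(y)=P\{f_S\text{ errs at }i\mid i\notin S\}$ is a table.

Fix $y$ and a set $D$ of indices. Put $\sigma_i=-1$ on $S$ and $\sigma_i=1$ elsewhere, and let $e_i$ indicate an error of $f_S$ at $i$. Then
$$\sum_{i\in D}q^0_i(y)=2E\sum_{i\in D\cap S}e_i+2E\sum_{i\in D}\sigma_ie_i\le\rho(y)+a\sqrt{|D|/2}. \tag{11}$$
For the first term we used that $f_S$ makes no more errors on $S$ than the best rule for $y$. For the second we applied Lemma 2 to the error vectors on $D$.

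By the minimax theorem, it suffices to find for each law $\pi$ of $y$ a table with $E\sum_iq_i\le E\Psi(\rho)$. Given $y$, put $i$ in a random set $D$ with probability $\min\{1,\pi(y^i)/\pi(y)\}$, and write $h=|D|/2$. The table that predicts the more probable label has expected total error
$$\sum_{\{y,y^i\}}\min\{\pi(y),\pi(y^i)\}=Eh .$$

Put $\lambda(j)=a/(a+2\sqrt j)$ and $c_i(y)=1+\lambda(\max\{\rho(y),\rho(y^i)\})$. Flipping label $i$ changes neither $c_i(y)$ nor $\pi(y)P\{i\in D\mid y\}$, while $q^0_i-1/2$ changes sign. Hence
$$E\sum_{i\in D}c_i\,(q_i^0-1/2)=0 .$$
Since $1+\lambda(\rho+1)\le c_i\le1+\lambda(\rho)$, inequality (11) gives
$$E\big[(1+\lambda(\rho+1))h\big]\le E\big[(1+\lambda(\rho))(\rho+a\sqrt h)\big].$$
Move $\lambda(\rho+1)h$ to the right and maximize there over $h$:
$$Eh\le E\Big[\rho+\lambda(\rho)\rho+\frac{(1+\lambda(\rho))^2a^2}{4\lambda(\rho+1)}\Big].$$
We have $1/\lambda(\rho+1)\le1/\lambda(\rho)+2/a$ and $\lambda\le1$. The bracket is therefore at most
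$$\rho+\frac{2a\rho}{a+2\sqrt\rho}+a^2+2a\le\Psi(\rho).\qquad∎$$

The learner below averages these tables over subsamples. Related conversions from average to high-probability guarantees are known for independent noiseless data [21, 22].

**Theorem 3.2.** *(Explicit bound). For every class of finite VC dimension $d\ge1$ and all $l,k\ge1$ there is a randomized learner, not depending on $\nu^*$ or $\delta$, with the following properties on every population. First,*
$$E\nu_\tau\le\nu^*+8\sqrt{\nu^*d/l}+80\,d/l. \tag{12}$$
*Second, for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\sqrt{\nu_\tau}\le\sqrt{\nu^*}+9\sqrt{\frac dl}+3\sqrt{\frac{\ln(2/\delta)}{\min(l,k)}}. \tag{13}$$

*Proof.* Put $t=\lfloor l/2\rfloor$, $s=l-t$ and $b=\ln(2/\delta)$. For each set of $t+1$ indices, fix a table from Lemma 3. Independently for each working pattern $i$, the learner draws a uniform $t$-subset $T$ of the training set $S$ and predicts with the table of $T\cup\{i\}$.

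For $i\notin T$, let $u_{T,i}$ be the error probability of this prediction. Let $\bar u_i$ be its average over $T\subset S$. Let $\hat e$ be the average of $u_{T,i}$ over $T\subset S$ and $i\in S\setminus T$.

Group the terms of $\hat e$ by $T\cup\{i\}$. Lemma 3, concavity of $\Psi$ and $t+1\ge l/2$ give
$$\hat e\le\nu+\sqrt{58\,\nu d/l}+80\,d/l\le\big(\sqrt\nu+9\sqrt{d/l}\big)^2, \tag{14}$$
where $\nu$ is the training error of $f^*$. Given $T$, a random working pattern and a random pattern of $S\setminus T$ have the same law. So $E\nu_\tau=E\hat e$, and (12) follows from (14) and $E\nu=\nu^*$.

For (13), fix $0<\theta<1$ and put
$$z=\theta w/3,\qquad\lambda=\ln(1+z/k),\qquad\gamma=-\ln(1-z/s).$$
Given $T$, the other patterns are split uniformly into $s$ training and $k$ working patterns. By negative association,
$$E\Big[\exp\Big(\lambda\sum_{i\notin S}u_{T,i}-\gamma\sum_{i\in S\setminus T}u_{T,i}\Big)\,\Big|\,T\Big]\le\prod_{i\notin T}\frac{ke^{\lambda u_{T,i}}+se^{-\gamma u_{T,i}}}{k+s}\le1 .$$
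The last step holds because each factor is convex in $u_{T,i}$ and equals 1 at 0 and at 1. Jensen's inequality over $T$, given $S$, yields
$$E\exp\Big(\lambda\sum_{i\notin S}\bar u_i-\gamma s\hat e\Big)\le1 .$$

Given $S$, the mistakes are independent, so $E[(1+\lambda)^{k\nu_\tau}\mid S]\le\exp(\lambda\sum_{i\notin S}\bar u_i)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$k\nu_\tau\ln(1+\lambda)\le\gamma s\hat e+b .$$
Applying $1/\ln(1+v)\le1/v+1/2$ twice gives $1/\ln(1+\lambda)\le k/z+1$. Also $\gamma\le z/(s-z)$, $z/k\le\theta/3$ and $z/s\le2\theta/3$. Therefore
$$\nu_\tau\le\Big(1+\frac zk\Big)\Big(\frac{\hat e}{1-z/s}+\frac bz\Big)\le\frac{\hat e}{1-\theta}+\frac{4b}{\theta w}. \tag{15}$$

By Bernstein's inequality, $\sqrt\nu\le\sqrt{\nu^*}+\sqrt{b/l}$ with probability at least $1-\delta/2$. On this event (14) gives $\hat e\le U^2$, where
$$U=\sqrt{\nu^*}+9\sqrt{d/l}+\sqrt{b/l}$$
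is not random. Choose $\theta=2\sqrt{b/w}\,/\,(U+2\sqrt{b/w})$. Then (15) gives $\nu_\tau\le(U+2\sqrt{b/w})^2$, which implies (13). ∎

## 4 Valuation of the results

We first check that the orders in Theorem 3.2 are necessary. The constructions adapt those of [6, 9]. Put $d_0=d$ if (P) holds and $d_0=d-1$ otherwise. In both cases there are inputs $x_1,\dots,x_{d_0}$ and a pattern $(x_0,y_0)$ such that the rules correct on $(x_0,y_0)$ shatter $x_1,\dots,x_{d_0}$.

**Theorem 4.1.** *(Lower bounds). Let $1\le d_0\le l$, $k\ge1$ and $L=m/N\le1/2$.*

*(a)* $\mathcal E(l,N,m)\ge\frac1{16}\max\{\sqrt{Ld_0/l},\ d_0/l\}$.

*(b) There is an absolute constant $c>0$ with the following property. If $1/c\le b\le cLw$, then for every learner there is a population with $\nu^*\le L$ on which $\nu_\tau-\nu^*\ge c\sqrt{Lb/w}$ with probability at least $e^{-b}$.*

*Proof.* (a) Take $q$ copies of each $x_j$, $j\ge1$, and fill the population with copies of $(x_0,y_0)$. Draw independent fair bits $s_j$. Independently give each copy of $x_j$ the label $s_j$ with probability $(1+\eta)/2$.

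Suppose the tested pattern is a copy of $x_j$. The number $J$ of its training copies has mean $(q-1)l/(N-1)$. Given $J$, the Bhattacharyya bound shows that any guess of $s_j$ is wrong with probability at least
$$(1-\eta^2)^J/4\ge(1-\eta^2J)/4 .$$
A wrong guess raises the error probability by $\eta$ over that of the rule with values $s_j$. So if $\eta^2EJ\le1/2$, the expected excess is at least $\eta d_0q/(8N)$.

With $\eta=1$ and $q=\lceil N/(2l)\rceil\le N/l$, we have $\rho=0$ and obtain $d_0/(16l)$. This is the larger term when $Ll<d_0$.

If $Ll\ge d_0$, take $q=\lfloor m/d_0\rfloor\ge m/(2d_0)$ and $\eta^2=N/(2lq)\le1$. Then $\rho\le m$ always, and we obtain $\sqrt{Ld_0/l}/16$.

(b) Take $m$ copies of $x_1$ and fill with $(x_0,y_0)$. The number $K$ of copies in the working set has mean $kL$ and variance at most $wL$. With probability at least $3/4$, $K\ge kL-2\sqrt{wL}$. Fix such a split. For small $c$ it has $K\ge kL/2$ and $m-K\le3lL$.

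Suppose $k\le l$. Give the copies fair independent labels, so that $\nu^*\le L/2$. The number of mistakes on them is binomial with parameters $K$ and $1/2$. By the standard lower bound on binomial tails, it is at least $K/2+c'\sqrt{Kb}$ with probability at least $2e^{-b}$, for an absolute $c'>0$. In that case
$$\nu_\tau-\nu^*\ge(c'\sqrt{b/2}-1)\sqrt{L/k}.$$

Suppose $k>l$. Label the copies as in (a), with $\eta^2=b/(24lL)$, and call this law $P$. Let $Q$ be the same law, except that the training copies get fair labels. Then $KL(Q\|P)\le(m-K)\eta^2\le b/8$.

Under $Q$, flipping all working labels at $x_1$ preserves their law given the training data. So the learner makes at least $K/2$ mistakes with probability at least $1/2$. By Chebyshev's inequality, $\rho\le m/2-\eta K/2+\sqrt m$ with probability at least $3/4$. The intersection $A$ of these events has $Q(A)\ge1/4$. Since $K\ge m/4$, on $A$ we have
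$$\nu_\tau-\nu^*\ge\eta L/8-2\sqrt{L/l}.$$
The data processing inequality gives
$$P(A)\ge\exp\Big(-\frac{KL(Q\|P)+\ln2}{Q(A)}\Big)\ge\frac{e^{-b/2}}{16}\ge2e^{-b}.$$

In both cases the excess is at least $c\sqrt{Lb/w}$ when $c$ is small enough. The labels are drawn independently of the split, so averaging gives a fixed population with the stated property. ∎

When the working set is small relative to the training set, the scaling law can be evaluated in closed form. With independent uniform signs $\sigma_i$, put
$$R(n)=\max_{x_1,\dots,x_n}E\max_{f\in F}\sum_{i=1}^n\sigma_if(x_i).$$

**Theorem 4.2.** *(Exact value). Under the hypotheses of Theorem 3.1, if also $k=o(l)$, then*
$$\mathcal E(l,N,m)=(1+o(1))\,\frac{R(2m)}N. \tag{16}$$

*Proof.* For fair independent labels on $n$ inputs, $n/2-E\rho$ equals the Rademacher average of those inputs. We first recover the leave-one-out bound of [7].

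Let $P_t$ be the semigroup that flips each label at rate 1. Since $\rho$ is 1-Lipschitz, $|P_t\rho(y)-P_t\rho(y^i)|\le e^{-2t}$. Hence
$$q_i(y)=\frac12+\int_0^\infty\big(P_t\rho(y)-P_t\rho(y^i)\big)\,dt$$
is a table. Its total error is $n/2+\rho(y)-E\rho\le\rho(y)+R(n)$. Thus $\mathcal E(2m-1,2m,m)\le R(2m)/(2m)$. Since $k=o(l)$, we may take $l'=2m-1$ in (5), which proves the upper bound.

For the lower bound, fix $0<\eta<1$ and put $n=\lfloor2(1-\eta)m\rfloor$. Give fair independent labels to $n$ inputs attaining $R(n)$, and fill the population with neutral patterns. For an optimal learner, let $Z(y)$ be the sum over these $n$ patterns of the error probability when the pattern is tested, minus $\rho(y)$.

Then $EZ=R(n)$ and $Z\le n$. Also $Z\le N\mathcal E(l,N,m)$ whenever $\rho\le m$. A fixed rule makes a binomial number of errors with mean $n/2$, so $P\{\rho>m\}$ is exponentially small in $m$. Consequently
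$$N\mathcal E(l,N,m)\ge R(n)-o(1).$$
Averaging over subsets shows that $R(n)/n$ is nonincreasing, so $R(n)\ge(1-\eta-o(1))R(2m)$. Since $R(2m)\to\infty$, letting $\eta\to0$ completes the proof. ∎

For thresholds on the line, $R(n)$ is the expected maximum of a simple random walk, which is asymptotic to $\sqrt{2n/\pi}$. For all subsets of $d$ fixed inputs in a larger domain, $R(n)\sim\sqrt{dn/(2\pi)}$. In the regime of Theorem 4.2, the minimax excess errors of these two classes are therefore asymptotic to
$$2\sqrt{\frac L{\pi l}}\qquad\text{and}\qquad\sqrt{\frac{dL}{\pi l}} .$$

Some condition like (P) is needed for the scaling law. For the class of the two constant rules, at fixed $L<1/2$ and $k=l$, majority voting has exponentially small excess error. Fair labels show that the right-hand side of (5) is at least of order $l^{-1/2}$.

Finally we compare with ORM. For $\nu>0$, the term (1) diverges when either of $l,k$ grows and the other stays fixed. Squaring (13) gives instead
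$$\nu_\tau-\nu^*=O\Big(\sqrt{\frac{\nu^*d}l}+\frac dl+\sqrt{\frac{\nu^*\ln(2/\delta)}w}+\frac{\ln(2/\delta)}w\Big).$$
The dimension is divided by $l$ for every $k$ and carries no logarithm. By Theorem 4.1, the first two terms are necessary in expectation when $2\le d\le l$, and the third is necessary in the range of part (b). We do not claim that the last term is optimal when $k$ is much smaller than $l$.

The two bounds differ in kind. The bound of [1] covers all rules and uses their training errors, whereas (13) concerns one learner and the unobserved $\nu^*$. For that learner, (15) with any $\theta$ fixed in advance is a bound computable from the training labels.

## 5 Conclusions

For a VC class satisfying (P), and when $Ll/\ln^2l\to\infty$, a noise level $L$ acts on the minimax expected excess error as a change of scale by $2L$, for every ratio of the two sample sizes. When $k=o(l)$ the resulting value is a Rademacher average on $2m$ inputs. For every VC class, (13) gives an explicit guarantee without the logarithm and the imbalance factor of the ORM formula.

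Three questions remain open here. The first is whether $Ll\to\infty$ suffices for the scaling law. The second is the value of the problem at noise level $1/2$ when $k/l$ does not tend to zero. The third is computational: our learners solve large finite games, and we do not know efficient versions.
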